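# When does robust gradient descent settle down?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust gradient descent replaces each coordinate of the empirical gradient by an M-estimate. The resulting field is not a gradient, and the usual guarantees only keep the iterates near the target. We ask whether they converge, and to what. We study Gaussian least squares with dimension $d$ proportional to sample size $n$, assuming no moments of the noise. Two scalar equations and one inequality determine exactly when gradient methods can drive the robust gradient to zero in a dimension-free number of steps, and with what error. Below a critical truncation scale, asymptotic to an explicit multiple of $d/n$, no step sizes, momentum or averaging succeed, although every loss is convex. A polylogarithmic factor above that scale, the plain iteration converges linearly. Its limiting error is strictly larger than that of a simpler method which gives each observation a single weight.

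## 1 Introduction

Holland and Ikeda [11] protect gradient descent against heavy tails by softly truncating the per-observation gradients, one coordinate at a time. They bound the excess risk by a quantity of order $d^2\log n/n$. Their regression experiments go where this bound is silent: $n/d$ is held at 6 while $d$ grows. Each run ends when the robust gradient becomes small, or at an iteration cap.

This raises a basic question. In high dimensions, does the robust gradient ever become small? For ordinary gradient descent, convexity guarantees that it does. Coordinate-wise truncation gives an observation a different weight in every coordinate, so there is no objective function to decrease. We show that the answer undergoes a phase transition, and we locate it.

**Review of related work.** The standard analysis treats the robust gradient as the risk gradient plus a bounded error [5, 9, 10, 11, 14, 20]. This confines the iterates to a ball whose radius is known up to constant or larger factors. It does not describe their motion inside the ball. Closest to our question, Boudou et al. [3] show that every non-affine aggregation rule violates monotonicity for some specially constructed convex losses. That leaves open what happens on typical data.

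Exact errors for convex robust regression with $d\propto n$ are due to El Karoui et al. [8] and Donoho and Montanari [7]. Non-convex objectives are treated in [12, 16]; the formula of [16] holds under a stability condition of de Almeida–Thouless type [6]. These results concern objectives in which the design $X$ enters through $Xw$. Here there is no objective, and the nonlinearity acts on the entries of $X$. Marshall et al. [13] obtain exact dynamics for clipped SGD, with each observation used once.

Several of our tools are borrowed. We use Yang's limit theorem [18], in an operator form similar to [19], and the moment approach to universality of [1, 17]. The contraction argument goes back to Bolthausen [2]. Bounding all first-order methods by a scalar recursion follows the spirit of [4]. The instability is analogous to the onset of chaos in random neural networks [15].

**Our contributions.**

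- A necessary and sufficient condition for gradient methods to find approximate zeros of the robust gradient, together with their exact error.
- A proof that the condition fails at small truncation scales, with the sharp critical scale as $d/n\to0$.
- Finite-sample linear convergence nearly down to that scale, with squared error $O(d/n)$ and no sample splitting.
- A convex estimator whose error is strictly smaller, for every noise law.

**Content overview.** Section 2 introduces the procedure and the criterion. Section 3 states the results, and Section 4 concludes. All proofs are in Appendix A.

## 2 Robust gradient descent in high dimensions

### 2.1 Why might it fail to converge?

We observe $y=Xw^*+\epsilon$ with $X\in\mathbb R^{n\times d}$, and work with the error $u=w-w^*$. The residuals are $r=Xu-\epsilon$, and the loss $r_i^2/2$ has partial derivatives $x_{ij}r_i$. For isotropic inputs and finite noise variance, the excess risk is $\|u\|^2/2$.

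Fix a sigmoid $\psi$ and a scale $s>0$, and put $\psi_s(t)=s\psi(t/s)$. With this scale, the procedure of [11] defines the robust gradient $\hat\theta(u)$ and the update by
$$\sum_{i=1}^n\psi_s\big(x_{ij}r_i-\hat\theta_j(u)\big)=0\quad(j\le d),\qquad u_{t+1}=u_t-\alpha\hat\theta(u_t).\tag{1}$$
The zeros of $\hat\theta$ are those of the field $F$ below, whose Jacobian is $J$:
$$F_j(u)=\frac1n\sum_i\psi_s(x_{ij}r_i),\qquad J_{jk}(u)=\frac1n\sum_ix_{ij}x_{ik}\psi_s'(x_{ij}r_i).$$
The matrix $J$ is not symmetric. To isolate the cause, let $x\sim N(0,1)$ and write
$$\psi_s(xr)=x\,a(r)+\phi(x,r),\qquad a(r)=\mathbb E_x[x\psi_s(xr)].$$
The first term contributes $\nabla L(u)=X^\top a(r)/n$, where $L(u)=n^{-1}\sum_i\int_0^{r_i}a$ is convex. We call $L$ the *companion loss*. The second term is uncorrelated with $x$, and acts as a random force that changes with the residuals. Convergence depends on whether convexity damps a perturbation faster than this force regenerates it.

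### 2.2 Outline of the methods and the criterion

A *gradient method* is any recursion
$$u_{t+1}=u_0+\sum_{k\le t}\big(\alpha_{tk}\hat\theta(u_k)+\alpha'_{tk}\nabla L(u_k)\big)$$
with deterministic coefficients that do not depend on $n$. This covers (1) with any step-size schedule, as well as momentum, extragradient and iterate averaging.

For $\lambda>0$, let $P_\lambda$ be the inverse of $r\mapsto r+\lambda a(r)$. Given $\rho>0$, set $R=P_\lambda(\rho Z-\epsilon)$, where $Z,x\sim N(0,1)$ and the scalar noise $\epsilon$ are independent. With $\kappa=\lim d/n$, consider
$$\mathbb E\frac{\lambda a'(R)}{1+\lambda a'(R)}=\kappa,\tag{2}$$
$$\lambda^2\,\mathbb E\,\psi_s(xR)^2=\kappa\rho^2,\tag{3}$$
$$\Lambda:=\frac{\lambda^2}{\kappa}\,\mathbb E\left(\frac{x\psi_s'(xR)}{1+\lambda a'(R)}\right)^2\le1.\tag{4}$$
Equation (2) determines $\lambda=\lambda(\rho)$ (Lemma 6). We call $\rho$ a *root* if (3) then holds, and a *stable root* if (4) holds as well.

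Replacing $\psi_s(xR)$ by $xa(R)$ gives the equations of [7, 8] for the loss $L$. After that replacement, the analogue of (4) follows from (2). For the robust gradient it can fail.

## 3 Theoretical analysis

**Notation.** Write $\psi_\infty=\sup\psi$. "With high probability" means with probability tending to one. The positive constants $c,C$ may change from line to line.

### 3.1 Sketch of the general argument

First, each gradient method has a limit as $n\to\infty$, which is a deterministic recursion in a Hilbert space. There the force due to $\phi$ is Gaussian.

Second, freezing this force leaves a convex problem that can be solved explicitly. This shows that the error of every approximate zero nearly satisfies (3).

Third, we measure how much of an approximate zero is determined by the first $k$ steps. That amount obeys a scalar recursion whose slope at full information is $\Lambda$. If $\Lambda>1$, the recursion stalls.

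### 3.2 Conditions and results

- **A1.** The $x_{ij}$ are iid $N(0,1)$. The $\epsilon_i$ are iid, independent of $X$, and not almost surely zero.
- **A2.** $\psi$ is odd, bounded and $C^2$, with $\psi'(0)=1$. Its derivative is positive and strictly decreasing on $[0,\infty)$, and $\psi''$ has bounded variation.
- **A3.** $d/n\to\kappa\in(0,1)$ with $s$ fixed. The entries of $\sqrt d\,u_0$ are iid from a fixed square-integrable law, independent of the data.
- **A4.** The noise has a Lipschitz density $f$ with $f(0)>0$.

We always assume A1 and A2. The latter covers all three functions proposed in [11], including the Gudermannian. The noise need not be symmetric or have any moments.

**Theorem 1 (Attainable errors).** *Assume A3. For every gradient method and every $t$, the norms $\|u_t\|$ and $\|\hat\theta(u_t)\|$ converge in probability to constants $\rho_t$ and $\vartheta_t$. Call $\rho\ge0$ attainable if, for every $\eta>0$, some method and some $t$ give $\vartheta_t\le\eta$ and $|\rho_t-\rho|\le\eta$. Then $\rho$ is attainable if and only if it is a stable root.*

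**Theorem 2 (Cost of coordinate-wise truncation).** *Assume A3 and that a root exists. Gradient descent on $L$ with step size $1/4$ has $\rho_t\to\rho_L$, where $\rho_L$ is strictly smaller than every root.*

**Remark (One weight per observation).** The gradient of $L$ weights observation $i$ by $a(r_i)/r_i$. Up to normalization, this is the scheme that [11, Section 2.1] uses as motivation, with sigmoid $a$. In this model the motivating scheme is thus more accurate than the final algorithm.

**Under small truncation scales.** Say that *no gradient method settles* if there is $\eta>0$ such that $\vartheta_t\ge\eta$ for all methods and all $t$. In that case consecutive iterates of (1) stay at limiting distance at least $\alpha\eta$, however many steps are taken.

**Theorem 3 (Failure to converge).** *Assume A3, A4 and $\kappa\le1/5$. For all sufficiently small $s$, no gradient method settles.*

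This includes the ratio $n/d=6$. When $\kappa$ is small we can locate the transition exactly. Let $a_1$ be the function $a$ for $s=1$, and put
$$e_1(t)=\mathbb E[x^2\psi'(xt)^2],\qquad I=\int_{\mathbb R}a_1'=2\psi_\infty\sqrt{2/\pi}.$$
Define $\lambda_\psi$ and $\beta_*$ by
$$\int_{\mathbb R}\frac{\lambda_\psi e_1(t)}{1+\lambda_\psi a_1'(t)}\,dt=I,\qquad \beta_*=\frac1{\lambda_\psi I f(0)}.\tag{5}$$

**Theorem 4 (Critical scale).** *Assume A3 and A4, fix $\beta>0$, and let $s=\beta\kappa$. For all sufficiently small $\kappa$:*

1. *If $\beta<\beta_*$, no gradient method settles.*
2. *If $\beta>\beta_*$, there is an attainable error $\rho$. As $\kappa\to0$, it satisfies $\rho^2/\kappa\to\pi/(8f(0)^2)$ and $\rho^2/\rho_L^2\to\pi/2$.*

**Under larger truncation scales.** The method behind the second statement uses both $\hat\theta$ and $\nabla L$. Slightly above the critical scale, the plain update suffices.

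**Theorem 5 (Linear convergence).** *Assume A4, fix $B,S>0$, and write $\Gamma=\log(n/d)$. There are $c,C$, depending only on $\psi,f,B,S$, such that if*
$$d/n\le c,\qquad C\,\Gamma^3d/n\le s\le S,$$
*then the following holds with probability at least $1-Ce^{-d}$. The field $\hat\theta$ has exactly one zero $\hat u$ in the ball of radius $B$. For every $u_0$ in that ball and every $0<\alpha\le c$, the update (1) satisfies*
$$\|u_t-\hat u\|\le C(1-c\alpha/\Gamma)^t\quad\text{for all }t,\qquad \|\hat u\|^2\le Cd/n.$$
*If A3 also holds, $\|\hat u\|$ converges in probability to the only stable root in $(0,B)$.*

**Remark (Scope).** Our scale is prescribed. The scale in [11] is a dispersion estimate times $\sqrt{n/\log(2/\delta)}$. That multiplier is of constant order when $\log(1/\delta)$ and $n$ are both of order $d$. The failure occurs at smaller scales, where $\hat\theta$ approaches the coordinate-wise median. The negative results take $n\to\infty$ before $t\to\infty$, and concern the methods of Section 2.2.

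## 4 Concluding remarks

Coordinate-wise truncation adds a random non-gradient force to a convex estimator. This force increases the error of every attainable solution, and it prevents convergence when no root is stable. Both effects appear on independent Gaussian inputs. We have not determined whether the plain update converges all the way down to $\beta_*d/n$. Data-driven scales and horizons that grow with $d$ also remain to be studied.

## A Technical appendix

### A.1 Preliminaries

The function $a$ is odd, with $a(\infty)=s\psi_\infty\sqrt{2/\pi}$. Its derivative lies in $(0,1]$ and decreases in $|r|$. Put $\Psi_\lambda(y)=y-P_\lambda(y)=\lambda a(P_\lambda(y))$ and
$$q=\Psi_\lambda'(\rho Z-\epsilon)=\frac{\lambda a'(R)}{1+\lambda a'(R)}.$$
With $\lambda=\lambda(\rho)$, define
$$h(\rho)=\kappa^2\rho^2/\lambda^2-\kappa\,\mathbb Ea(R)^2.$$
Then (3) says that $h(\rho)=\kappa\,\mathbb E\phi(x,R)^2$, a positive quantity.

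**Lemma 6.** *For $\rho>0$, $\mathbb Eq$ increases strictly from 0 to 1 as $\lambda$ runs over $(0,\infty)$. The functions $\lambda(\rho)$ and $h(\rho)$ are continuous, and $h<0$ near zero.*

*Proof.* Stein's lemma gives $\mathbb Eq=\mathbb E[Z\Psi_\lambda(\rho Z-\epsilon)]/\rho$. The function $\partial_\lambda\Psi_\lambda=(a/(1+\lambda a'))\circ P_\lambda$ is odd and strictly increasing, so $\partial_\lambda\mathbb Eq>0$. The limits and continuity follow by dominated convergence.

Since $q\le\lambda$, we have $\lambda(\rho)\ge\kappa$, and so $|\Psi_{\lambda(\rho)}|\ge|\Psi_\kappa|$. Thus $\lambda^2h/\kappa\le\kappa\rho^2-\mathbb E\Psi_\kappa(\rho Z-\epsilon)^2$, which is negative for small $\rho$. ∎

The next two lemmas control the rows uniformly over all residuals. For $p=0,1,2$, let
$$N_i^{(p)}(v)=\sup_{t>0}\Big|\sum_jv_j\operatorname{sign}(x_{ij})|x_{ij}|^p\,1\{|x_{ij}|\le t\}\Big|,\qquad N_i=N_i^{(0)}+N_i^{(1)}.$$
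Write $Y_i(r)=\sum_jv_jx_{ij}\psi_s'(x_{ij}r)$. Summation by parts and A2 give, for every $r$,
$$\Big|\sum_jv_j\psi_s(x_{ij}r)\Big|\le CsN_i(v),\qquad |Y_i(r)|\le CN_i(v),\qquad |Y_i'(r)|\le CN_i^{(2)}(v)/s.\tag{6}$$
Also $|\langle x_i,v\rangle|\le N_i(v)$.

**Lemma 7.** *For unit $v$, $N_i(v)$ is sub-Gaussian and $N_i^{(2)}(v)$ is sub-exponential, with absolute constants. If $d\le n$, then with probability at least $1-2e^{-d}$, all unit $v$ satisfy*
$$\sum_iN_i(v)^2\le Cn,\qquad \max_{|T|\le d}\sum_{i\in T}N_i(v)^2\le Cd\log(en/d).$$

*Proof.* Condition on the $|x_{ij}|$ and order them. The signs are independent, so Lévy's maximal inequality bounds each tail by twice the tail of the full sum. This gives the first claim. Hence $\mathbb E\exp(c\sum_{i\in T}N_i(v)^2)\le2^{|T|}$. The square root of this sum is a seminorm in $v$, so a $1/2$-net of size $5^d$ suffices. Take a union bound over the net and the sets $T$. ∎

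By the fundamental theorem of calculus,
$$\hat\theta_j=F_j/D_j,\qquad D_j=\frac1n\sum_i\int_0^1\psi_s'(x_{ij}r_i-t\hat\theta_j)\,dt\in(0,1].\tag{7}$$

**Lemma 8.** *Fix $B$. There is $M$, independent of $s$, such that with probability at least $1-2e^{-cn}$, all $\|u\|\le B$ and all $j$ satisfy $|\hat\theta_j|\le M+Cs$ and $D_j\ge0.7\,\psi_s'(2M+Cs)$.*

*Proof.* With this probability $\|X\|\le3\sqrt n$, and 90% of the $|\epsilon_i|$ are below a constant $M_0$. By Markov's inequality, at least 70% of the indices then have $|x_{ij}r_i|\le M:=10(10B+M_0)$. The sum in (1) therefore cannot vanish when $|\hat\theta_j|>M+s\psi^{-1}(\psi_\infty/2)$. The same indices give the bound on $D_j$. ∎

**The limit model.** Let $\mathcal U$ be the $L^2$ space generated by a standard Gaussian $\zeta'$ and an independent infinite standard Gaussian sequence. Define $\mathcal R$ likewise from $\zeta$ and another sequence. Realize the initial law as a monotone function $U_0$ of $\zeta'$, and the noise $\epsilon$ as a monotone function of $\zeta$. Realize the finite vectors $\sqrt d\,u_0$ and $\epsilon$ entrywise in the same way.

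Let $\gamma$ be the law of $x$. All these spaces are separable, so we can fix linear isometries
$$W:\mathcal U\to\mathcal R,\qquad V:L^2(\gamma)\otimes\mathcal R\to\mathcal U$$
whose values lie in the closed linear spans of the two Gaussian sequences. Put
$$V_1m=V[xm],\qquad \mathsf X=W+\sqrt\kappa\,V_1^*,\qquad R_U=\mathsf XU-\epsilon,$$
and define
$$\mathsf G(U)=\mathsf X^*a(R_U),\qquad \Xi(U)=\sqrt\kappa\,V[\phi(x,R_U)],\qquad \mathsf F=\mathsf G+\Xi,\qquad D(U)=\mathbb E\psi_s'(xR_U).$$
We have $\|\mathsf X\|\le2$. The map $\Xi$ is 2-Lipschitz, with values in
$$\mathcal N=\{Vg:\mathbb E_x[xg]=0\},$$
which is orthogonal to the range of $V_1$. Finally, $D\le1$, and $D$ is bounded away from zero on bounded sets.

**Lemma 9 (Passage to the limit).** *Assume A3. Run a gradient method in $\mathcal U$ from $U_0$, with $\mathsf F/D$ in place of $\hat\theta$ and $\mathsf G$ in place of $\nabla L$. Its iterates satisfy $\|u_t\|\to\|U_t\|$ and $\|\hat\theta(u_t)\|\to\|\mathsf F(U_t)\|/D(U_t)$ in probability.*

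*Proof.* In this proof, the entries of $u\in\mathbb R^d$ are taken to be $\sqrt d\,u_j$, and $\mathbb R^n$ carries the norm $\|\cdot\|/\sqrt n$.

*Step 1: polynomial programs.* Such a program starts from the Gaussian vectors $\zeta,\zeta'$ and uses finitely many of the following operations:

- entrywise polynomials of earlier vectors;
- $u\mapsto Xu$;
- $m\mapsto g(X)^\top m/n$, where $g$ is odd, has at most linear growth, and acts entrywise.

Give each vector a limit variable by applying, respectively, the same polynomial, the operator $\mathsf X$, or the map
$$m\mapsto\sqrt\kappa\,V[g(x)m]+\mathbb E[xg(x)]\,W^*m.$$
We claim that empirical means converge in probability to the expectations of the limit variables. By linearity, assume the functions $g_k$ used are orthonormal in $L^2(\gamma)$, with $g_1(x)=x$.

If the $g_k(X)$ are replaced by independent standard Gaussian matrices, the claim is Yang's master theorem [18, Theorem 2.10 and Appendix F]. That theorem gives almost sure convergence of empirical means for any finite program of Gaussian matrix products and polynomially bounded entrywise maps. It describes each product as a Gaussian variable plus a correction. The correction is a linear combination of earlier inputs to the transposed matrix, weighted by expected partial derivatives. By Stein's lemma, these corrections are our terms $\sqrt\kappa V_1^*U$ and $W^*m$.

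To compare the two models, expand an empirical mean as a finite linear combination of sums
$$S=n^{-1-|E|/2}\sum_\iota\prod_{(b,b')\in E}g_{k(b,b')}(x_{\iota_b\iota_{b'}})\prod_b(\text{a power of }\zeta_{\iota_b}\text{ or }\zeta'_{\iota_b}).$$
Here $E$ is the edge set of a bipartite tree, and $\iota$ labels its vertices by rows and columns.

A labeling contributes to $\mathbb ES$ only if every matrix position it uses is used at least twice. Its connected image then has at most $|E|/2+1$ vertices, with equality only if every position is used exactly twice. Up to $o(1)$, $\mathbb ES$ therefore depends on the matrices only through $\mathbb Eg_kg_l$.

In $\mathbb ES^2$ the image has at most $|E|+2$ vertices, with equality only if the two trees have disjoint images. Thus $\operatorname{Var}S\to0$ in both models, which proves the claim.

*Step 2: approximation.* Say that a random vector $v$ is *represented* by $\mathsf v$ if, for every $\eta>0$, some program vector $p$ with limit variable $\mathsf p$ satisfies $\|\mathsf v-\mathsf p\|\le\eta$ and, with high probability, $\|v-p\|\le\eta$.

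Norms and means of represented vectors converge. Any $o(n)$ of their entries carry norm $o(1)$, since program vectors have bounded empirical fourth moments. Representation is preserved by linear combinations and norm limits. It is preserved by the two matrix operations because $\|g(X)\|=O(\sqrt n)$ with high probability. The vector $u_0$ is represented by $U_0$.

Let $\pi$ be bounded and Lipschitz, and let $v\in\mathbb R^n$ be represented by $\mathsf v$. We show that $\pi(v-\epsilon)$ is represented by $\pi(\mathsf v-\epsilon)$. It suffices to treat $v=p$.

The variable $\mathsf p$ is a polynomial in a Gaussian vector $\mathsf z=(\zeta,WU^{(1)},\dots,WU^{(k)})$. Subtracting the correction terms shows that $\mathsf z$ is itself the limit of program vectors $z$. By Step 1, their joint empirical law converges with all moments, and $p$ is within $o(1)$ of the same polynomial in $z$. Now approximate $\pi(\mathsf p-\epsilon)$ in Gaussian $L^2$ by a polynomial in $\mathsf z$. The function approximated is bounded and almost surely continuous, so the empirical error converges to the $L^2$ error.

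*Step 3: the fields.* Let $u$ be represented by $U$. Step 2 shows that $\nabla L(u)$ is represented by $\mathsf G(U)$.

Take a grid $(t_k)$ of mesh $\eta$ in $[-M,M]$, with piecewise linear interpolation weights $\pi_k$ that are constant outside the interval. Let $\delta$ be the fraction of rows with $|r_i|>M$, which is small for large $M$. By (6), Lemma 7 and Cauchy–Schwarz,
$$\Big\|F(u)-\frac1n\sum_k\psi_s(t_kX)^\top\pi_k(r)\Big\|\le C(\eta+\sqrt\delta).$$
The corresponding interpolants converge to $\psi_s(xR_U)$ in $L^2$. Hence $F(u)$ is represented by $\sqrt\kappa V[\psi_s(xR_U)]+W^*a(R_U)=\mathsf F(U)$.

*Step 4: the M-estimate.* Lemma 8 bounds all $D_j$ below, so $\|\hat\theta\|=O(1)$. Apply the same interpolation to $\psi_s'$. For each $j$ it changes $n^{-1}\sum_i\psi_s'(x_{ij}r_i)$ by at most $C(\eta+\delta)$.

The centered matrices $\psi_s'(t_kX)-\mathbb E\psi_s'(t_kX)$ have norm $O(\sqrt n)$. Their contribution to these averages thus has Euclidean norm $O(1)$. The remaining term is within $C(\eta+\delta)$ of $n^{-1}\sum_i\mathbb E_x\psi_s'(xr_i)$, which tends to $D(U)$.

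It follows that $D_j=D(U)+o(1)$ outside a set of $o(d)$ coordinates. On that set $F$ has norm $o(1)$. By (7), $\hat\theta(u)$ is represented by $\mathsf F(U)/D(U)$. Induction on $t$ completes the proof. ∎

### A.2 Proofs

**Lemma 10 (The convex part).** *On each ball of $\mathcal U$, $\mathsf G$ is $\mu$-strongly monotone for some $\mu>0$. If $\mathsf G+\xi$ has a zero, the iteration $U\mapsto U-(\mathsf G(U)+\xi)/4$ converges to it from every start.*

*Proof.* Take $U,U'$ in the ball, and let $\Delta=U-U'$ and $\Delta\mathsf G=\mathsf G(U)-\mathsf G(U')$. For large $M$, the event $E=\{|R_U|,|R_{U'}|\le M\}$ has probability at least $1-\delta$, uniformly on the ball. Since $W\Delta$ is Gaussian, for small $\delta$ we get
$$\langle\Delta\mathsf G,\Delta\rangle\ge a'(M)\|1_E\mathsf X\Delta\|^2\ge a'(M)\big(1-(3\delta)^{1/4}-\sqrt\kappa\big)^2\|\Delta\|^2.$$
Also $\|\Delta\mathsf G\|^2\le4\langle\Delta\mathsf G,\Delta\rangle$, since $a'\le1$. Hence $\|\Delta-\Delta\mathsf G/4\|^2\le(1-\mu/4)\|\Delta\|^2$. Apply this on a ball centered at the zero. ∎

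Fix $\rho$ and $\lambda$. Let $G,G'$ be centered jointly Gaussian variables with variances $\rho^2$ and covariance $p$, independent of $(x,\epsilon)$. Define
$$Q(p)=\frac{\lambda^2}{\kappa}\,\mathbb E\big[\psi_s(xP_\lambda(G-\epsilon))\,\psi_s(xP_\lambda(G'-\epsilon))\big].$$
Define $Q_a$ and $Q_\phi$ likewise from $xa(r)$ and $\phi(x,r)$, so that $Q=Q_a+Q_\phi$.

By Hermite expansion given $(x,\epsilon)$, all three are power series with nonnegative coefficients. Their derivatives at $\rho^2$ are $\Lambda$, $\Lambda_a=\mathbb Eq^2/\kappa$ and $\Lambda_\phi=\Lambda-\Lambda_a$. Therefore
$$Q_\bullet(\rho^2)-Q_\bullet(p)\le\Lambda_\bullet(\rho^2-p)\qquad(|p|\le\rho^2).\tag{8}$$
For $Q$ this is strict when $p<\rho^2$, because a bounded nonconstant function is not affine. Equation (3) reads $Q(\rho^2)=\rho^2$.

**Lemma 11 (Freezing the force).** *Let $\xi\in\mathcal N$, $\rho>0$ and $0<\lambda\le\lambda(\rho)$ satisfy $\kappa\mathbb Ea(R)^2+\|\xi\|^2=\kappa^2\rho^2/\lambda^2$. Then there is $\tilde U$ of norm $\rho$ with*
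$$R_{\tilde U}=P_\lambda(W\tilde U-\epsilon),\qquad \tilde U=-\frac\lambda\kappa\big(\sqrt\kappa\,V_1a(R_{\tilde U})+\xi\big),\qquad \mathsf G(\tilde U)+\xi=-\nu\tilde U,\tag{9}$$
*where $\nu=(\kappa-\mathbb Eq)/\lambda\ge0$. In particular, if $\|\xi\|^2=h(\rho)$, we may take $\lambda=\lambda(\rho)$ and $\nu=0$.*

*Proof.* Consider the map
$$U\mapsto-\frac\lambda\kappa\big(\sqrt\kappa\,V_1a(P_\lambda(WU-\epsilon))+\xi\big).$$
By hypothesis it preserves the sphere of radius $\rho$. By (8), it multiplies squared distances on that sphere by at most $\Lambda_a<\mathbb Eq/\kappa\le1$. Let $\tilde U$ be its fixed point.

Since $V_1^*\xi=0$, we have $\sqrt\kappa V_1^*\tilde U=-\Psi_\lambda(W\tilde U-\epsilon)$. This gives the first two identities. Stein's lemma gives $W^*a(R_{\tilde U})=(\mathbb Eq/\lambda)\tilde U$, and the third follows. ∎

**Proof of Theorem 1.** Lemma 9 gives the limits. Call $U\in\mathcal U$ *reachable* if it is an iterate of some method. We must decide when reachable points can have $\mathsf F(U)\to0$ and $\|U\|\to\rho$.

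*Necessity of (3).* Let $U$ be reachable, with $\|U\|\le B$ and $\|\mathsf F(U)\|\le\eta$. Put $\xi=\Xi(U)$. We construct $\tilde U$, of norm $\tilde\rho\le B+1$, from Lemma 11 in one of two ways.

- If $h(B+1)\ge\|\xi\|^2$, Lemma 6 provides $\tilde\rho$ with $h(\tilde\rho)=\|\xi\|^2$. Then $\nu=0$.
- Otherwise take $\tilde\rho=B+1$. The intermediate value theorem provides a suitable $\lambda<\lambda(\tilde\rho)$.

In both cases $\langle\mathsf G(\tilde U)+\xi,U-\tilde U\rangle\ge0$. Since $\mathsf G(U)+\xi=\mathsf F(U)$, Lemma 10 gives
$$\|U-\tilde U\|\le\eta/\mu.$$
For $\eta<\mu$ this excludes the second case. Thus $\lambda=\lambda(\tilde\rho)$, and by Lemma 6, $\tilde\rho$ lies in a fixed compact subset of $(0,\infty)$.

Replacing $\xi$ by $\Xi(\tilde U)$ in (9) now yields
$$\|\tilde U-T\|\le C\eta,\qquad T:=-\frac\lambda{\sqrt\kappa}V\big[\psi_s(xP_\lambda(W\tilde U-\epsilon))\big].\tag{10}$$
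Write $\tilde Q$ for $Q$ at $(\tilde\rho,\lambda(\tilde\rho))$, so that $\|T\|^2=\tilde Q(\tilde\rho^2)$. Letting $\eta\to0$ and $\|U\|\to\rho$ shows that $\rho$ is positive and is a root.

*Necessity of (4).* Define increasing $\sigma$-fields by
$$\mathcal A_0=\sigma(U_0),\qquad \mathcal B_k=\sigma\big(\epsilon,WL^2(\mathcal A_k)\big),\qquad \mathcal A_{k+1}=\sigma\big(U_0,V(L^2(\gamma)\otimes L^2(\mathcal B_k))\big).$$
Gaussian conditioning is orthogonal projection, so
$$\mathbb E[WU'\mid\mathcal B_k]=W\mathbb E[U'\mid\mathcal A_k],\qquad \mathbb E[Vg\mid\mathcal A_{k+1}]=V\mathbb E[g\mid x,\mathcal B_k].\tag{11}$$
Taking adjoints shows that $W^*$ maps $L^2(\mathcal B_k)$ into $L^2(\mathcal A_k)$, and that $V_1^*$ maps $L^2(\mathcal A_{k+1})$ into $L^2(\mathcal B_k)$. Hence $\mathsf F$ and $\mathsf G$ map $L^2(\mathcal A_k)$ into $L^2(\mathcal A_{k+1})$. In particular, our reachable point $U$ is $\mathcal A_t$-measurable for some $t$.

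Let $p_k=\|\mathbb E[\tilde U\mid\mathcal A_k]\|^2$. Then $p_0=0$ by (9), while $\sqrt{p_t}\ge\tilde\rho-\eta/\mu$.

The variable $W\tilde U$ is the sum of a $\mathcal B_k$-measurable Gaussian of variance $p_k$ and a Gaussian independent of $\mathcal B_k$. So (11) gives $\|\mathbb E[T\mid\mathcal A_{k+1}]\|^2=\tilde Q(p_k)$. By (10),
$$\sqrt{p_{k+1}}\le\sqrt{\tilde Q(p_k)}+C\eta,$$
where $C$ depends on neither $k$ nor the method.

Suppose that $\Lambda>1$ at $\rho$. Then $Q(\bar p)<\bar p$ for some $\bar p\in(0,\rho^2)$. When $\eta$ and $|\tilde\rho-\rho|$ are small, $\tilde Q(\bar p)^{1/2}+C\eta\le\bar p^{1/2}$. Since $\tilde Q$ is increasing on $[0,\tilde\rho^2]$, induction gives $p_k\le\bar p$ for all $k$. This contradicts the lower bound on $p_t$.

*Sufficiency.* Let $\rho$ be a stable root. Methods can be concatenated, so the closure of the reachable set is an affine space $U_0+\mathcal V$. By continuity, $\mathsf F$, $\mathsf G$ and $\Xi$ map it into $\mathcal V$. By Lemma 10, it contains any zero of $\mathsf G+\xi$ with $\xi\in\mathcal V$.

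Since $R_{U_0}=WU_0-\epsilon$ is not almost surely zero, $\Xi(U_0)\ne0$. Let $\xi_0$ be a multiple of it with $\|\xi_0\|^2=h(\rho)$. Given $\xi_k$, let $\tilde U_k$ be the zero of $\mathsf G+\xi_k$ from Lemma 11, and put $\xi_{k+1}=\Xi(\tilde U_k)$.

By (3), $\|\xi_{k+1}\|^2=h(\rho)$, so the construction continues. Every $\tilde U_k$ has norm $\rho$ and lies in $U_0+\mathcal V$.

Let $\delta_k=\|\tilde U_{k+1}-\tilde U_k\|^2/2$. Taking inner products in (9) gives, for $k\ge1$,
$$\rho^2-\delta_k=Q_a(\rho^2-\delta_k)+Q_\phi(\rho^2-\delta_{k-1}).$$
By (8) and (4),
$$(1-\Lambda_a)\delta_k\le\Lambda_\phi\delta_{k-1}\le(1-\Lambda_a)\delta_{k-1}.$$
So $\delta_k$ decreases to some $\delta$ with $Q(\rho^2)-Q(\rho^2-\delta)=\delta$. Strictness in (8) forces $\delta=0$. Finally, $\mathsf F(\tilde U_k)=\Xi(\tilde U_k)-\Xi(\tilde U_{k-1})\to0$. ∎

**Proof of Theorem 2.** Every root $\rho$ has $h(\rho)>0$. By Lemma 6, $h$ has a zero $\rho_L<\rho$. Lemma 11 with $\xi=0$ gives a zero of $\mathsf G$ with norm $\rho_L$. By Lemma 10 that zero is unique, so $\rho_L$ does not depend on $\rho$, and gradient descent converges to it. ∎

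**Proof of Theorem 3.** *Large errors.* We first find $B_0$ such that, for all $s\le1$ and $\kappa\le1/5$,
$$\|U\|\ge B_0\quad\Longrightarrow\quad\|\mathsf F(U)\|\ge s\psi_\infty/20.\tag{12}$$
Write $\rho=\|U\|$ and $b=\sqrt{2/\pi}$. Split according to whether $|\epsilon|\le M$ and $|\mathsf XU|\ge2M$, and use Cauchy–Schwarz on $\{|\epsilon|>M\}$. Taking $M=\sqrt\rho$ shows that, as $\rho\to\infty$,
$$\langle\mathsf G(U),U\rangle=\mathbb E[a(\mathsf XU-\epsilon)\,\mathsf XU]\ge s\psi_\infty b\,\big(\mathbb E|\mathsf XU|-o(\rho)\big),$$
uniformly in $U$, $s$ and $\kappa$.

Let $n_1,n_2$ be the norms of the projections of $U$ onto the range of $V_1$ and onto $\mathcal N$. Then
$$n_1^2+n_2^2\le\rho^2,\qquad \mathbb E|\mathsf XU|\ge b\rho-\sqrt\kappa\,n_1,\qquad \langle\Xi(U),U\rangle\ge-s\psi_\infty\sqrt\kappa\,n_2.$$
Hence $\langle\mathsf F(U),U\rangle\ge s\psi_\infty\rho\,(b^2-\sqrt{\kappa(1+b^2)}-o(1))$. The constant exceeds $0.06$, which proves (12).

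By Theorem 1 and compactness, it now suffices to exclude stable roots in $(0,B_0]$.

*Bounded errors.* Let $f_\rho$ be the density of $\rho Z-\epsilon$. The substitution $y=st+\lambda sa_1(t)$ gives
$$\mathbb Eq=\lambda s\int a_1'(t)\,f_\rho(y)\,dt,\qquad \kappa\Lambda=\lambda s\int\frac{\lambda e_1(t)}{1+\lambda a_1'(t)}\,f_\rho(y)\,dt.\tag{13}$$
Suppose stable roots $\rho\le B_0$ exist along a sequence $s\to0$. By (2) and (13), $\lambda s\ge\kappa/(I\|f\|_\infty)$, so $\lambda\to\infty$. Pass to a subsequence with $\rho\to\bar\rho$ and $\lambda s\to m\in(0,\infty]$.

The functions $\Psi_\lambda$ converge locally uniformly to truncation at $\pm mI/2$. Equation (3) implies $\mathbb E\Psi_\lambda(\rho Z-\epsilon)^2\le\kappa\rho^2$. By Fatou's lemma this excludes $\bar\rho=0$. It also excludes $m=\infty$, because $\kappa<1$.

Dominated convergence and Fatou's lemma in (13) now give
$$\kappa=m\int a_1'\,f_{\bar\rho}(ma_1)\,dt,\qquad \liminf\kappa\Lambda\ge m\int\frac{e_1}{a_1'}\,f_{\bar\rho}(ma_1)\,dt.$$
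Cauchy–Schwarz gives $e_1(t)>a_1'(t)^2$ for $t\ne0$, and $f_{\bar\rho}$ is positive. So $\liminf\Lambda>1$, a contradiction. ∎

**Proof of Theorem 4.** Let $\ell(\lambda)=I^{-1}\int\lambda e_1/(1+\lambda a_1')$. It is finite because $e_1\le a_1'$. It increases continuously and strictly from 0 to $I^{-1}\int e_1/a_1'>1$. Thus (5) defines $\lambda_\psi$ uniquely.

The densities $f_\rho$ are uniformly bounded and uniformly Lipschitz, and $f_\rho(0)$ is continuous and positive on $[0,B_0]$. Let $\kappa\to0$ with $s=\beta\kappa$. By (13), $\mathbb Eq/\kappa\to\lambda\beta If_\rho(0)$, uniformly for $\rho\le B_0$ and bounded $\lambda$. Monotonicity in $\lambda$ then gives
$$\lambda(\rho)\to\frac1{\beta If_\rho(0)}\qquad\text{uniformly on }(0,B_0].$$
The left side of (3) is therefore $O(\kappa^2)$ on this interval. By Lemma 6 it exceeds the right side near $\rho=0$. So roots exist in $(0,B_0]$, and all of them are $O(\sqrt\kappa)$.

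At these roots, (13) gives $\Lambda\to\ell(1/(\beta If(0)))$. This limit exceeds 1 when $\beta<\beta_*$ and is below 1 when $\beta>\beta_*$. Theorem 1 and (12) give the two alternatives.

At these roots, and at $\rho_L$, we have $|R|/s\to\infty$ in probability. Equation (3) then gives $\rho^2/\kappa\to\psi_\infty^2/(If(0))^2=\pi/(8f(0)^2)$. The equation $h(\rho_L)=0$ gives the same limit multiplied by $2/\pi$. ∎

**Proof of Theorem 5.** Here $\kappa=d/n$ is small and $s\ge C_1\kappa\Gamma^3$, with $C_1$ large. The constants $c,C$ below do not depend on $C_1$. All bounds are uniform over $\|u\|\le B$, and each random bound holds with probability at least $1-Ce^{-d}$. The vectors $v,v'$ have unit norm.

*Step 1: expectations.* For $x\ne0$,
$$\mathbb E_\epsilon\psi_s'(x(y-\epsilon)-\theta)=\frac s{|x|}\int\psi'(t)\,f\Big(y-\frac{\theta+st}x\Big)\,dt.\tag{14}$$
This is at most $\min(1,Cs/|x|)$.

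For a lower bound, choose $y_0$ with $f\ge f(0)/2$ on $[-3y_0,3y_0]$, and put $x_0=y_0/(4B)$ and $\theta_0=x_0y_0$. Then (14) is at least $cs$ when $x_0\le|x|\le2x_0$, $|y|\le y_0$ and $|\theta|\le\theta_0$. The pair $(x,y)=(x_{1j},\langle x_1,u\rangle)$ meets these conditions with probability at least $c$.

By symmetry of $x_{1j}$, $\mathbb EF_j(u)$ vanishes when $u_j=0$. Integrating $\mathbb EJ_{jj}$ in $u_j$ therefore gives
$$\mathbb EF_j(u)=b_j(u)\,u_j,\qquad cs\le b_j(u)\le Cs.\tag{15}$$
Likewise $\mathbb EJ(0)=\bar b\,\mathrm{Id}$, with $cs\le\bar b\le Cs$.

Next let $H(y)=\mathbb E_\epsilon Y_1(y-\epsilon)$. By (14), $H'(y)$ is a sum of independent symmetric terms bounded by $Cs|v_j|$, so $\|H'(y)\|_{L^4}\le Cs$. We have $\langle v,\mathbb EJ(u)v'\rangle=\mathbb E[\langle x_1,v'\rangle H(\langle x_1,u\rangle)]$. Hölder's inequality gives
$$\|\mathbb EJ(u)-\bar b\,\mathrm{Id}\|\le Cs\int\mathbb P(|\langle x_1,u\rangle|\ge|y|)^{1/2}\,dy\le Cs\|u\|.\tag{16}$$

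*Step 2: the factors $D_j$.* The function $\psi_s'$ is an average of indicators of intervals. The events $\{|x_{1j}r_1-\theta|<t\}$ are slabs in the variables $(x_{1j}x_1,x_{1j}\epsilon_1)$, so they form a class of VC dimension $O(d)$.

The relative Vapnik–Chervonenkis inequalities show that their empirical and true probabilities satisfy
$$\mathbb P/2-C\kappa\Gamma\le\mathbb P_n\le2\mathbb P+C\kappa\Gamma,$$
simultaneously for all $j$. By Step 1, $n^{-1}\sum_i\psi_s'(x_{ij}r_i-\theta)$ is then at most $Cs\Gamma$ for all $\theta$, and at least $cs$ for $|\theta|\le\theta_0$. Lemma 8 gives $|\hat\theta_j|\le C$, so (7) yields
$$cs\le D_j\le Cs\Gamma.\tag{17}$$

*Step 3: concentration of $J$.* The quantity $\langle v,J(u)v'\rangle$ is the average of $z_i(u)=Y_i(r_i)\langle x_i,v'\rangle$. Given $x_i$, the density of $r_i$ is at most $\|f\|_\infty$. Expanding the fourth-order moment at fixed $r$ therefore gives
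$$\mathbb Ez_i(u)^2\le\|f\|_\infty\int\mathbb E\big[(3+x^2)x^2\psi_s'(xr)^2\big]\,dr\le Cs.$$

Take $u'$ from a $\kappa^3$-net of the ball, and $v,v'$ from $1/4$-nets of the sphere. There are at most $e^{Cd\Gamma}$ triples. Let $z_i^+$ and $z_i^-$ be the supremum and infimum of $Y_i(r)\langle x_i,v'\rangle$ over $|r-r_i(u')|\le\kappa^2$.

By (6) and Lemma 7, these variables are sub-exponential with constant norm. They are also within $C\kappa^2/s\le C\kappa$ of $z_i(u')$ in $L^2$. Splitting at $|z_i^\pm|=C\Gamma$ shows that $\mathbb E[(z_i^\pm)^2e^{c|z_i^\pm|/\Gamma}]\le Cs$. By Bernstein's inequality and a union bound, all their averages are within $C(\sqrt{s\kappa\Gamma}+\kappa\Gamma^2)$ of $\mathbb Ez_i(u')$.

Now let $\|u-u'\|\le\kappa^3$. Since $\|X\|\le3\sqrt n$, all but $d$ rows have $|r_i(u)-r_i(u')|\le\kappa^2$, and hence $z_i^-\le z_i(u)\le z_i^+$. By Lemma 7, the other rows change the averages by at most $C\kappa\Gamma$. Also $|\mathbb Ez_i(u)-\mathbb Ez_i(u')|\le C\kappa$ by (6). Altogether,
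$$\|J(u)-\mathbb EJ(u)\|\le C\big(\sqrt{s\kappa\Gamma}+\kappa\Gamma^2\big)\le\delta_1s/\Gamma,\qquad\delta_1=C/\sqrt{C_1}.\tag{18}$$

*Step 4: the iteration.* Given $\epsilon$, the $F_j(0)$ are independent averages of centered terms bounded by $s\psi_\infty$. Hence $\|F(0)\|\le Cs\sqrt\kappa$. Integrating (18) and using (15),
$$\|F(u)-\operatorname{diag}(b_j(u))\,u\|\le Cs\sqrt\kappa+\delta_1s\|u\|/\Gamma.$$
By (15) and (17), $c/\Gamma\le b_j/D_j\le C$. For small $\alpha$ and $\delta_1$, the update $u^+=u-\alpha\hat\theta(u)$ therefore satisfies
$$\|u^+\|-\varrho\le(1-c\alpha/\Gamma)(\|u\|-\varrho),\qquad\varrho=C\Gamma\sqrt\kappa.\tag{19}$$
Every centered ball with radius in $[\varrho,B]$ is thus invariant. Brouwer's theorem gives a zero $\hat u$ with $\|\hat u\|\le\varrho$.

On the ball of radius $2\varrho$, (16) and (18) give $\|J-\bar b\,\mathrm{Id}\|\le2\delta_1s/\Gamma$, provided $\kappa$ is small. Integrating from $\hat u$ and using (17), we obtain on that ball
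$$\|u^+-\hat u\|\le(1-c\alpha/\Gamma)\|u-\hat u\|.\tag{20}$$
The same bound on $J$ gives $\|\hat u\|\le2\|F(0)\|/\bar b\le C\sqrt\kappa$.

Together, (19) and (20) prove linear convergence. They also give $\|u-\hat u\|\le C\Gamma\|\hat\theta(u)\|$ throughout the ball of radius $B$, so the zero is unique.

Finally, assume A3 and run (1) from $u_0=0$. By Lemma 9 and linear convergence, $\|\hat u\|$ tends in probability to $\lim_t\rho_t$, and $\vartheta_t\to0$. This limit is attainable, so it is a stable root. Every stable root below $B$ is attainable, and the last inequality forces it to equal this limit. ∎
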